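\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\XX}{\mathcal X}
\newcommand{\GG}{\mathcal G}
\newcommand{\e}{\varepsilon}
\newcommand{\wt}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}
\title{Strong optimal controls from every initial state for a class of non-convex problems with noise and control on the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study semilinear parabolic equations with finitely many boundary controls, each perturbed by a white noise, and with no other noise. The control set is an arbitrary compact set. The cost is the sum of a control cost and of twice differentiable state costs, none of which need be convex. We assume that the reaction term vanishes near the controlled boundary, and that the second derivative of the running cost tends there to a constant $\kappa\neq0$, as it does for a tracking cost. We prove that for every initial state there is a unique optimal control adapted to the noise. Every minimizing sequence converges to it, and the closed loop equation, whose feedback may be discontinuous, has a pathwise unique strong solution. The result applies to Neumann conditions in dimension at most three and to Dirichlet conditions on the half-line. For $\kappa=0$ we construct a $C^\infty$ cost with no optimal control.
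\end{abstract}

\section{Introduction}
Guatteri \cite{Gu} obtained a stochastic maximum principle for parabolic equations in which a control and a white noise enter through the boundary condition. The control set may be non-convex, and the problem is posed in the \emph{strong formulation}: controls are adapted to the given noise. That paper leaves open whether there is an optimal control to which the principle applies.

Two kinds of answer are known. Debussche, Fuhrman and Tessitore \cite{DFT} (Neumann conditions) and Masiero \cite{Ma} (Dirichlet conditions) construct an optimal feedback. When it is irregular, they solve the closed loop equation only weakly, so the resulting control is not known to be adapted to the noise. Strong optimal controls were found by Fabbri and Goldys \cite{FG} for a linear quadratic problem, and by Guatteri and Masiero \cite{GM} for linear equations with strongly convex costs and a Lipschitz optimizer of the Hamiltonian.

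The general theory of equations with irregular drift does not close this gap. Bounded measurable drifts are covered for nondegenerate noise in finite dimensions \cite{Zv,Ve}, and for cylindrical noise and almost every initial state in \cite{DFPR}. The results of \cite{ABGS} in Hilbert spaces and of \cite{CdR} for degenerate diffusions need H\"older drifts. Here the state is infinite dimensional, the noise is finite dimensional, and the feedback jumps.

A model case is the equation
\begin{equation}\label{model}
\left\{\begin{array}{l}
\partial_t y=\partial_\xi^2y+f(t,\xi,y),\qquad t\in[0,T],\ \xi\in(0,1),\\[2pt]
-\partial_\xi y(t,0)=u^1_t+\dot W^1_t,\qquad \partial_\xi y(t,1)=u^2_t+\dot W^2_t,\qquad y(0,\cdot)=x_0,
\end{array}\right.
\end{equation}
with the cost
\[
\E\int_0^T\Big(\int_0^1\ell(t,\xi,y(t,\xi))\,d\xi+g(t,u_t)\Big)dt+\E\int_0^1\phi(\xi,y(T,\xi))\,d\xi .
\]
The control takes values in any compact set, for instance the set $\{-1,0,1\}^2$ of \cite{Gu}. The functions $f,\ell,\phi$ are $C^2$ in $y$, with $f_y,f_{yy},\ell_{yy},\phi_{yy}$ bounded. Suppose that $f$ vanishes near the endpoints, and that $\ell_{yy}\to\kappa\ne0$ uniformly as $\xi$ approaches them. An example is $\ell=(y-y_d(t,\xi))^2$ plus a non-convex term supported in the interior. We prove that for \emph{every} $x_0\in L^2(0,1)$ there is exactly one optimal control in the strong formulation, and that all minimizing sequences converge to it in $L^1$. Thus the boundary noise rules out the rapidly oscillating minimizing sequences of non-convex deterministic problems. Neither the horizon nor the nonlinearities have to be small.

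The key point concerns the switching function, which determines the optimal action. A perturbation of the boundary input with zero mean, acting for a time $\e$, creates a thin boundary layer. The running cost sees this layer and moves the switching function by an amount of order $\e^{1/2}$ in the model case, with a definite sign. We show that the reaction of the future optimal control is of smaller order. So the switching function is strictly monotone along a direction of the noise, and it cannot concentrate where the feedback jumps. The assumption $\kappa\neq0$ is an analogue of Kelley's strict condition for singular arcs \cite{Ke}, although either sign is allowed.

Several tools are borrowed. The backward equation and the weak synthesis follow \cite{FT,DFT}. Replacing a direction by a shift of the noise, up to a small remainder, is an idea of Hairer and Mattingly \cite{HM}; for exact smoothing in the control directions see \cite{GoM,BdF}. Estimate \eqref{evans} is of the type given by Evans's adjoint method \cite{Ev}. Interpolating between two solutions is a classical device in proofs of pathwise uniqueness \cite{Ve,GyM}. Our counterexample adapts that of Tsirelson \cite{Ts}; other control problems without strong solutions appear in \cite{WZ,CR}.

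We do not treat reaction terms that are active up to the controlled boundary, or distributed noise, both of which are allowed in \cite{Gu}. Nor do we treat controls outside the range of the noise, which are allowed in \cite{GM}.

Section 2 states the abstract problem and the hypotheses. Section 3 contains the estimates on the backward equation. The main result, Theorem \ref{main}, is proved in Section 4. Section 5 gives two applications and the counterexample.

\section{Preliminaries and statement of the problem}
\subsection{Notation}
After a rescaling of time we take $T=1$. Hilbert spaces are real and separable. A continuous map $F$ is of class $\GG^1$ if it is G\^ateaux differentiable and $(x,y)\mapsto\nabla F(x)y$ is continuous. It is of class $\GG^2$ if, in addition, each $\nabla F(\cdot)y$ is G\^ateaux differentiable and $(x,y,y')\mapsto\nabla^2F(x)(y,y')$ is continuous. The letters $C,c$ denote positive constants depending only on the data, and $e$ denotes a unit vector of $\R^m$.

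Let $W$ be a standard Wiener process in $\R^m$, with augmented natural filtration $(\mathcal F_t)$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and set
\[
W(\chi e)=\int_0^1\chi(s)\,e\cdot dW_s,\qquad \|Z\|_{p,a}=\Big\|\Big(\int_a^1|Z_q|^2dq\Big)^{1/2}\Big\|_p .
\]
We use two standard facts. First, the Girsanov density of a bounded drift and its inverse have all moments, with bounds depending only on the bound for the drift. Second, if $b$ is bounded and $Y_q=Y_1+\int_q^1(b_s\cdot Z_s+f_s)ds-\int_q^1Z_s\cdot dW_s$ on $[a,1]$, then (see \cite{EPQ,BDHPS})
\begin{equation}\label{bsde-est}
\|Y_a\|_p+\|Z\|_{p,a}\le C_p\Big(\|Y_1\|_p+\Big\|\int_a^1|f_s|ds\Big\|_p\Big),\qquad p\ge2 .
\end{equation}

\subsection{The optimal control problem and the state equation}
In a Hilbert space $H$ we consider
\begin{equation}\label{state}
dX_t=(AX_t+F(t,X_t))\,dt+(\lambda_0-A)D\,(u_t\,dt+dW_t),\qquad X_0=x_0\in H,
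\end{equation}
under the following assumptions {\bf(A)}.
\begin{enumerate}
\item[{\bf(A.1)}] $A$ generates an analytic semigroup, $\lambda_0$ is in its resolvent set, and $D\in L(\R^m,H)$. Put $K(t)=(\lambda_0-A)e^{tA}D$ for $t>0$ and $K(t)=0$ for $t\le0$. There is $\alpha\in(\frac12,\frac34]$ such that
\[
c\,t^{\alpha-1}\le|K(t)e|\le C\,t^{\alpha-1}\qquad\text{for small }t>0\text{ and all }e .
\]
\item[{\bf(A.2)}] $F:[0,1]\times H\to H$ is measurable, $F(t,\cdot)\in\GG^1$, and $F(t,0)$, $\nabla F$ are bounded. For $s\in(0,1]$ the map $e^{sA}F(t,\cdot)$ is in $\GG^2$, with second derivative bounded by $Cs^{-\beta}$ for some $\beta<1$.
\item[{\bf(A.3)}] There is a projection $P\in L(H)$ such that $F(t,x)=F(t,Px)$ and $PK\in C^\infty(\R;L(\R^m,H))$.
\end{enumerate}
In the applications $P$ is the restriction to a region away from the controlled boundary. If $F=0$ one can take $P=0$. We put $\nu=2\alpha-1\in(0,\frac12]$. Since $K^{(j)}(t)=A^je^{tA/2}K(t/2)$,
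\begin{equation}\label{Kj}
|K^{(j)}(t)|\le C_j\,t^{\alpha-1-j},\qquad 0<t\le2 .
\end{equation}

The cost is
\[
J(u)=\E\int_0^1\big(l(t,X_t)+g(t,u_t)\big)dt+\E h(X_1),
\]
where $X$ is the mild solution of \eqref{state}. We assume {\bf(B)}:
\begin{enumerate}
\item[{\bf(B.1)}] $U\subset\R^m$ is compact and nonempty. The function $g:[0,1]\times U\to\R$ is bounded, Borel in $t$ and continuous in $u$.
\item[{\bf(B.2)}] $l$ is measurable, $l(t,\cdot)$ and $h$ are in $\GG^2$, and $l(t,0)$, $l_x(t,0)$, $l_{xx}$, $h_{xx}$ are bounded.
\item[{\bf(B.3)}] There is $\kappa\ne0$ such that $\displaystyle\lim_{s\downarrow0}s^{1-\alpha}\sup_{t,x}|(l_{xx}(t,x)-\kappa I)K(s)|=0$.
\end{enumerate}
The problem is to minimize $J$ over the set $\mathcal U$ of $U$-valued, $(\mathcal F_t)$-predictable processes. Such a process is a nonanticipative functional of $W$.

A \emph{weak control} is a $U$-valued predictable process $u$ on any filtered space on which $W$ is a Wiener process. The law of the boundary input $\omega^u=W+\int_0^\cdot u_s\,ds$ is equivalent to Wiener measure. Hence functionals defined almost surely on Wiener space can be evaluated at $\omega^u$.

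\subsection{Reduction to a terminal cost}
Let $\HH=L^2(0,1;H)\times H\times H^1(0,1;H)$. For $x=(x^1,x^2,x^3)\in\HH$ and $r\in[0,1]$ put
\[
\wt x=1+|x|,\qquad |x|_r^2=\int_r^1|x^1(t)|^2dt+|x^2|^2+|x^3|^2 .
\]
Define $k:[0,1)\to L(\R^m,\HH)$ by
\[
k(s)=\big(K(\cdot-s),\,K(1-s),\,PK(\cdot-s)\big),\qquad\text{and put}\qquad k[\chi]=\int_0^1\chi(s)k(s)\,ds .
\]
For $p\in H^1(0,1;H)$ let $N(p)\in C([0,1];H)$ solve
\[
N(p)(t)=e^{tA}x_0+\int_0^te^{(t-s)A}F\big(s,p(s)+N(p)(s)\big)ds ,
\]
and set
\[
\Phi_r(x)=\int_r^1l\big(t,x^1(t)+N(x^3)(t)\big)dt+h\big(x^2+N(x^3)(1)\big).
\]
If $O_t=\int_0^tK(t-s)d\omega^u_s$, the mild solution of \eqref{state} is $X=O+N(PO)$. By the stochastic Fubini theorem,
\begin{equation}\label{lift}
J(u)=\E\Big[\Phi_0(\XX^u_1)+\int_0^1g(t,u_t)dt\Big],\qquad \XX^u_q=\int_0^qk(s)\,d\omega^u_s .
\end{equation}

\begin{lemma}\label{structure}
Assume {\bf(A)} and {\bf(B)}.
\begin{enumerate}
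\item[(a)] $\Phi_r\in\GG^2$, with $|\nabla\Phi_r(x)y|\le C\wt x|y|_r$ and $|\nabla^2\Phi_r(x)(y,y')|\le C\wt x|y|_r|y'|_r$. The function $\Phi_0-\Phi_r$ is invariant under translations in the closed span of $\{k(s)e:s\ge r\}$.
\item[(b)] $k$ is continuous, $|k(s)|\le C(1-s)^{\alpha-1}$, and $|k(s)-k(0)|\le Cs^{\nu/2}$ for $s\le\frac12$.
\item[(c)] Let $\chi$ be supported in $[r,r+\e]$ and orthogonal to the polynomials of degree less than $n$. For $2\e\le\tau\le1-r$,
\[
|k[\chi]e|_{r+\tau}\le C_n\|\chi\|_{L^1}(\e/\tau)^n\tau^{-1/2}.
\]
\item[(d)] There are $c_0,\e_0>0$ and a bounded function $\zeta$ supported in $[0,1]$ with the following property. Let $q<1$, $0<\e\le q\wedge\e_0$, $\zeta_{q,\e}(s)=\e^{-1}\zeta((q-s)/\e)$ and $y=k[\zeta_{q,\e}]e$. Then
\begin{align}
|y|_{q+t}&\le C\e^{\nu+1/8}\,t^{-3/8}(1-q)^{-1/2},\qquad 0<t\le1-q,\label{decay}\\
\nabla^2\Phi_q(x)(y,k(q)e)&\ge2c_0\e^\nu-C\e^{\nu+1/8}\wt x(1-q)^{-2},\qquad x\in\HH.\label{layer}
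\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
By (A.2), the contraction principle with parameters and Gronwall's lemma, $N$ is of class $\GG^2$ with bounded first and second derivatives. Moreover $N(p)(t)$ depends only on $p|_{[0,t]}$. This gives (a). Parts (b) and (c) follow from \eqref{Kj}, (A.3) and Taylor's formula.

For (d), take $\zeta=\sgn(\kappa)(\lambda^{-1}1_{[0,\lambda]}-1_{[0,1]})$, with $\lambda\in(0,1)$ to be chosen. Put $K_\e(t)=\int_0^1K(t+\e s)\zeta(s)ds$ and $S=1-q$. Then $y^1(q+t)=K_\e(t)e$ and $y^2=K_\e(S)e$. Since $\zeta$ has zero mean, $|y^3|\le C\e$ and
\begin{equation}\label{Keps}
|K_\e(t)|\le Ct^{\alpha-1}\min(1,\e/t)\le C\e^{\nu+1/8}t^{-7/8}.
\end{equation}
This proves \eqref{decay}.

The principal term on the left of \eqref{layer} is $\int_0^S\langle l_{xx}K_\e(t)e,K(t)e\rangle dt$. Each of the other terms contains a factor $|y^2|$, $|y^3|$ or $\int_0^1|K_\e|dt$, and is bounded by $C\e^{\nu+1/8}\wt xS^{-2}$. By (B.3) and \eqref{Keps}, replacing $l_{xx}$ by $\kappa I$ causes an error of at most
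\[
\e^\nu\int_0^{1/\e}\delta(\e t)\,t^{\nu-1}\min(1,1/t)\,dt ,
\]
where $\delta$ is bounded and $\delta(0+)=0$. This is $o(\e^\nu)$, uniformly in $q$ and $x$. Finally,
\begin{align*}
I(s)&:=\int_0^S\langle K(t)e-K(t+s)e,K(t)e\rangle dt\\
&=\frac12\int_0^S|K(t+s)e-K(t)e|^2dt+\frac12\int_0^s|K(t)e|^2dt-\frac12\int_S^{S+s}|K(t)e|^2dt .
\end{align*}
By (A.1) and \eqref{Kj}, $c_1s^\nu-Cs/S\le I(s)\le C_1s^\nu$ for small $s$. Therefore
\[
\kappa\int_0^S\langle K_\e e,Ke\rangle dt=-\kappa\int_0^1\zeta(s)I(\e s)ds\ge|\kappa|\Big(\frac{c_1}2-C_1\lambda^\nu\Big)\e^\nu-\frac{C\e}S .
\]
Choosing $\lambda$ and then $\e_0$ small gives \eqref{layer}.
\end{proof}

\section{Regularity results for the backward equation}
In this section and the next, {\bf(A)} and {\bf(B)} are in force. Define the Hamiltonian and its regularizations by
\[
\psi(t,z)=\min_{v\in U}\{g(t,v)+z\cdot v\},\qquad \psi_\eta(t,z)=\E\,\psi(t,z+\eta\mathcal N),\quad\eta\ge0,
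\]
where $\mathcal N$ is a standard Gaussian vector in $\R^m$. We omit the time argument, and write $\psi_\eta',\psi_\eta''$ for the gradient and the Hessian. The functions $\psi_\eta$ are concave and decrease as $\eta$ increases. For $\eta>0$ they are smooth, with
\[
|\psi'_\eta|\le C,\qquad|\psi_\eta''|\le C/\eta,\qquad 0\le\psi-\psi_\eta\le C\eta .
\]
Constants never depend on $\eta$.

For $r<1$ and $x\in\HH$ let $\XX_q=x+\int_r^qk(s)dW_s$. Consider the backward equation
\begin{equation}\label{bsde}
Y_q=\Phi_0(\XX_1)+\int_q^1\psi_\eta(Z_s)\,ds-\int_q^1Z_s\cdot dW_s,\qquad r\le q\le1,
\end{equation}
and put $V_\eta(r,x)=Y_r$, so that $Y_q=V_\eta(q,\XX_q)$. By Lemma \ref{structure}(a), the process $Z$ on $[a,1]$ does not change if $\Phi_0$ is replaced by $\Phi_a$. We shall use Gaussian integration by parts in the form
\begin{equation}\label{ibp}
\E[\Psi(\XX_q)W(\chi e)]=\E[\nabla\Psi(\XX_q)k[\chi]e].
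\end{equation}
It holds when $\chi$ is supported in $[r,q]$ and $\Psi\in\GG^1$ has a derivative of polynomial growth.

For the rest of this section fix $\eta\in(0,1]$. Put $\gamma_q=\psi'_\eta(Z_q)$, and let $\QQ=\rho\,\PP$ be the Girsanov measure under which $W$ has drift $\gamma$ on $[r,1]$. The standard theorem on dependence on parameters \cite{EPQ,FT} shows that $x\mapsto(Y,Z)$ is of class $\GG^1$ for all the $L^p$ norms. Its derivative $(Y^y,Z^y)$ in the direction $y$ solves
\begin{equation}\label{linear}
Y^y_q=\nabla\Phi_0(\XX_1)y+\int_q^1\Xi_s\,ds-\int_q^1Z^y_s\cdot dW_s,\qquad \Xi_s=\gamma_s\cdot Z^y_s .
\end{equation}
Replacing $\Phi_0$ by $\Phi_a$ and using \eqref{bsde-est}, we get
\begin{equation}\label{size}
\|Z^y\|_{p,a}\le C_p\wt x|y|_a,\qquad r\le a\le1 .
\end{equation}

\begin{lemma}\label{qual}
We have $\nabla V_\eta(r,x)=\E^\QQ\nabla\Phi_0(\XX_1)$. The function $z(r,x)=k(r)^*\nabla V_\eta(r,x)$ is of class $\GG^1$ in $x$, and $\Gamma=\nabla z$ satisfies
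\[
|\Gamma(r,x)y|\le C\eta^{-1}|k(r)|\wt x^2|y|_r .
\]
Moreover $Z_q=z(q,\XX_q)$, this process is mean square continuous on $[r,1)$, and $Z^y_q=\Gamma(q,\XX_q)y$.
\end{lemma}

\begin{proof}
The first formula follows from \eqref{linear}. It gives $z(r,x)\cdot e=\E[\rho\,\nabla\Phi_r(\XX_1)k(r)e]$. The map $x\mapsto\rho$ is of class $\GG^1$ into $L^2(\Omega)$. Its derivative $\rho\int_r^1\psi_\eta''(Z_q)Z_q^y\cdot(dW_q-\gamma_qdq)$ has norm at most $C\eta^{-1}\wt x|y|_r$, by \eqref{size}. This proves the claims on $\Gamma(r,x)$.

The process $\nabla V_\eta(q,\XX_q)=\E^\QQ[\nabla\Phi_0(\XX_1)|\mathcal F_q]$ is continuous in every $L^p$. By \eqref{ibp},
\[
\E[Y_{q+\e}(W_{q+\e}-W_q)|\mathcal F_q]=\E\big[k[1_{[q,q+\e]}]^*\nabla V_\eta(q+\e,\XX_{q+\e})\big|\mathcal F_q\big].
\]
Divide by $\e$ and let $\e\to0$. By \eqref{bsde} we obtain $Z_q=z(q,\XX_q)$ for almost every $q$. The formula for $Z^y$ follows by differentiation.
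\end{proof}

The function $z$ is the switching function of the regularized problem. It plays the role of the boundary trace of the adjoint state in \cite{Gu}. Put
\[
d(q,x)=(1-q)/\wt x\in(0,1].
\]

\begin{proposition}\label{apriori}
There are constants $\Lambda,M$, independent of $\eta$, such that for all $x,y\in\HH$ and $s>0$
\begin{align}
|\Gamma(q,x)y|&\le\Lambda\,d(q,x)^{-2}|y|_q,&&0\le q<1,\label{Lip}\\
\E\big[\wt{\XX_q}^2|\psi_s''(z(q,\XX_q))|\big]&\le M\,(q-r)^{-1}d(q,x)^{-26},&&0\le r<q<1.\label{meas}
\end{align}
\end{proposition}

The two estimates are proved together. Until the end of the proof, $\Lambda$ and $M$ denote the smallest numbers $\ge1$ for which \eqref{Lip}, and \eqref{meas} with $s=\eta$, hold for the given $\eta$. They are finite, by Lemma \ref{qual} and the bound $|\psi''_\eta|\le C/\eta$. Set
\[
\Theta=\max(\Lambda,M),\qquad\theta=1/100,\qquad\mu=1/224 .
\]
We shall show that $\Theta\le C\Theta^{40\theta}$.

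\begin{lemma}\label{holder}
Let $\Xi,\tilde\Xi$ correspond to the starting points $(r,x)$, $(r,\tilde x)$ and to the same direction $y$. Let $r<a<1$ and $w=\wt x+\wt{\tilde x}$. Then
\[
\E\int_a^1|\tilde\Xi_q-\Xi_q|\,dq\le Cw|y|_a\,\delta^\mu,\qquad\text{where }\ \delta=\frac{\Theta^2w^{26}|\tilde x-x|_a}{a-r}.
\]
\end{lemma}

\begin{proof}
By \eqref{size} we may assume $\delta\le1$. Apply \eqref{Lip} and \eqref{meas} along the segment from $x$ to $\tilde x$. For $q\ge a$ this gives
\[
\E|\tilde\gamma_q-\gamma_q|\le C\min\big(1,\delta(1-q)^{-28}\big)\le C\delta^{1/56}(1-q)^{-1/2}.
\]
Since $\gamma$ and $\tilde\gamma$ are bounded, $\|\tilde\gamma-\gamma\|_{4,a}\le C\delta^\mu$. Write
\[
\tilde\Xi-\Xi=\gamma\cdot(\tilde Z^y-Z^y)+(\tilde\gamma-\gamma)\cdot\tilde Z^y .
\]
By H\"older's inequality and \eqref{size}, the last term has norm at most $Cw|y|_a\delta^\mu$ in $L^2(\Omega;L^1(a,1))$. Also $\|\nabla\Phi_a(\tilde\XX_1)y-\nabla\Phi_a(\XX_1)y\|_2\le Cw|y|_a\delta$. Subtracting the two equations \eqref{linear} and using \eqref{bsde-est}, we get $\|\tilde Z^y-Z^y\|_{2,a}\le Cw|y|_a\delta^\mu$. The claim follows.
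\end{proof}

We next compare $\Gamma$ with its analogue $\Gamma^0$ for the uncontrolled equation, defined by
\[
\Gamma^0(r,x)y\cdot e=\E\,\nabla^2\Phi_r(\XX_1)(y,k(r)e).
\]
The essential point is that $\Theta$ enters the comparison only through a small power.

\begin{lemma}\label{key}
Let $d=d(r,x)$ and $0<\sigma\le d/2$. Then
\[
|\Gamma(r,x)y-\Gamma^0(r,x)y|\le C\Big(\frac\Theta d\Big)^{\theta}\Big(\frac{\Lambda}{d^2}\int_0^\sigma t^{-1/2-\theta}|y|_{r+t}\,dt+\frac{\sigma^{-1/2-\theta}}d\,|y|_{r+\sigma}\Big).
\]
\end{lemma}

\begin{proof}
We prove the inequality for all $\sigma\le(1-r)/2$. Fix an integer $n$ with $\mu(2\theta n-26)\ge1$. Fix a bounded function $\varphi$ supported in $[0,1]$, with $\int\varphi=1$ and $\int s^j\varphi(s)ds=0$ for $1\le j<n$. For dyadic $\e=2^{-i}\le1-r$ put
\[
\varphi_\e(s)=\e^{-1}\varphi((s-r)/\e),\qquad\chi_\e=\varphi_{\e/2}-\varphi_\e .
\]
Then $\chi_\e$ is as in Lemma \ref{structure}(c), $\|\chi_\e\|_{L^1}\le C$, and $\|\chi_\e\|_{L^2}=c\,\e^{-1/2}$.

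\emph{Step 1: one time interval.} Let $G=\int_a^{a'}\Xi_q\,dq$, where $a=r+\tau<a'\le1$ and $\tau>0$. We claim that, uniformly in $\e$,
\begin{equation}\label{block}
|\E[G\,W(\varphi_\e e)]|\le C(\Theta\wt x)^\theta\tau^{-1/2-\theta}\big(\|G\|_2+\tau|y|_a\big).
\end{equation}
Put $\varsigma=\tau/(\Theta\wt x)\le1$. Let $\e_*$ be the largest dyadic number not exceeding $\tau\varsigma^{2\theta}/2$. Then $\e_*^{-1/2}\le2\tau^{-1/2}\varsigma^{-\theta}$, so for $\e\ge\e_*$ the claim is the Cauchy--Schwarz inequality.

For $\e\le\e_*$ write
\[
\XX_{r+\e}=\XX^\perp+\frac{W(\chi_\e e)}{\|\chi_\e\|_{L^2}^2}\,k[\chi_\e]e .
\]
The Gaussian vector $\XX^\perp$ is independent of $W(\chi_\e e)$. Both $\wt{\XX^\perp}$ and $\wt{\XX_{r+\e}}$ have $L^p$ norms at most $C_p\wt x$. By Lemma \ref{structure}(c), the $L^p$ norm of $|\XX_{r+\e}-\XX^\perp|_a$ is at most $C_p(\e/\tau)^n$.

By the Markov property, $\E[G|\mathcal F_{r+\e}]=\Psi(\XX_{r+\e})$ for some function $\Psi$. Its increments are bounded by Lemma \ref{holder}, applied at the starting time $r+\e\le a-\tau/2$. Hence
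\begin{align*}
|\E[G\,W(\chi_\e e)]|&=\big|\E\big[(\Psi(\XX_{r+\e})-\Psi(\XX^\perp))W(\chi_\e e)\big]\big|\\
&\le C\e^{-1/2}\wt x|y|_a\big(\varsigma^{-26}(\e/\tau)^n\big)^\mu .
\end{align*}
Since $n\mu>1$, the sum of these bounds over dyadic $\e\le\e_*$ is at most
\[
C\e_*^{-1/2}\wt x|y|_a\,\varsigma^{\mu(2\theta n-26)}\le C\e_*^{-1/2}\tau|y|_a .
\]
As $\varphi_\e=\varphi_{\e_*}+\sum_{\e<\e'\le\e_*}\chi_{\e'}$, we obtain \eqref{block}.

\emph{Step 2: summation.} Split $(r,1]$ into $(r+\sigma,1]$ and the intervals $(r+\tau,r+2\tau]$ with $\tau=2^{-i}\sigma$, $i\ge1$. On the first interval, \eqref{size} gives $\|G\|_2\le Cd^{-1}|y|_{r+\sigma}$. On the others, \eqref{Lip} gives $\|G\|_2\le C\tau\Lambda d^{-2}|y|_{r+\tau}$. Sum \eqref{block} over these intervals, using that $t\mapsto|y|_{r+t}$ is nonincreasing. It follows that $|\E[W(\varphi_\e e)\int_r^1\Xi_qdq]|$ is bounded by the right side of the lemma, uniformly in $\e$.

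\emph{Step 3: passage to the limit.} Take \eqref{linear} at $q=r$, with $\Phi_r$ in place of $\Phi_0$, and multiply it by $W(\varphi_\e e)$. The It\^o isometry and \eqref{ibp} give
\[
\int\varphi_\e(s)\,\E[Z^y_s\cdot e]\,ds-\E\nabla^2\Phi_r(\XX_1)(y,k[\varphi_\e]e)=\E\Big[W(\varphi_\e e)\int_r^1\Xi_qdq\Big].
\]
The left side is the derivative in the direction $y$ of
\[
x\mapsto\int\varphi_\e(s)\,\E[Z_s\cdot e]\,ds-\E\nabla\Phi_r(\XX_1)k[\varphi_\e]e .
\]
As $\e\to0$ this function converges pointwise to $z(r,x)\cdot e-\E\nabla\Phi_r(\XX_1)k(r)e$. The bound of Step 2 is continuous in $x$. It therefore passes, through difference quotients, to the derivative of the limit, which is $(\Gamma-\Gamma^0)(r,x)y\cdot e$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{apriori}]
We have $|\Gamma^0(r,x)y|\le Cd^{-1}|y|_r$. So Lemma \ref{key} gives
\[
d^2|\Gamma(r,x)y|\le C\big(1+(\Theta/d)^\theta(\Lambda\sigma^{1/4}+d\sigma^{-3/4})\big)|y|_r .
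\]
Choose $\sigma=c\,d\,\Theta^{-4\theta}$ with $c$ small. Then $\Lambda\le\frac12\Lambda+C\Theta^{4\theta}$, and hence
\begin{equation}\label{Lambda}
\Lambda\le C\Theta^{4\theta}.
\end{equation}

Next apply Lemma \ref{key} at $(q,x)$, with $d=d(q,x)$, $\sigma=d/2$ and $y=k[\zeta_{q,\e}]e$. By \eqref{decay}, \eqref{layer} and \eqref{Lambda},
\[
\Gamma(q,x)y\cdot e\ge2c_0\e^\nu-C\Theta^{5\theta}d^{-3}\e^{\nu+1/8}.
\]
Thus the switching function is strictly monotone along a direction of the noise:
\begin{equation}\label{mono}
\Gamma(q,x)k[\zeta_{q,\e}]e\cdot e\ge c_0\e^\nu\qquad\text{if }\ \e\le\min\big(q,\ c\,\Theta^{-40\theta}d(q,x)^{24}\big).
\end{equation}

Take a $C^1$ partition of unity $(\vartheta_j)_{j\ge0}$ on $\HH$, with $|\nabla\vartheta_j|\le C$ and $\vartheta_j$ supported in $\{2^{j-1}\le\wt\cdot\le2^{j+2}\}$. Put
\[
\e_j=\min\big(q-r,\ c\,\Theta^{-40\theta}(2^{-j-2}(1-q))^{24}\big),\qquad\zeta_j=\zeta_{q,\e_j}.
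\]
The matrix $-\psi_s''$ is symmetric and nonnegative. Let $(e_i)$ be the standard basis of $\R^m$, and evaluate $\vartheta_j,z,\Gamma$ at $\XX_q$. By \eqref{mono} and \eqref{ibp},
\begin{align*}
c_0\e_j^\nu\,\E[\vartheta_j|\psi_s''(z)|]&\le\E\big[\vartheta_j\tr(-\psi_s''(z)\Gamma k[\zeta_j])\big]\\
&=-\sum_i\E\Big[\partial_i\psi_s(z)\big(\vartheta_jW(\zeta_je_i)-\nabla\vartheta_j\,k[\zeta_j]e_i\big)\Big]\\
&\le C\e_j^{-1/2}\,\PP(\wt{\XX_q}\ge2^{j-1})^{1/2}.
\end{align*}
Here we used $|k[\zeta_j]|\le\|k\|_{L^2}\|\zeta_j\|_{L^2}\le C\e_j^{-1/2}$. Since $\nu\le\frac12$, we have $\e_j^{-1/2-\nu}\le\e_j^{-1}$. Markov's inequality gives $\sum_j2^{26j}\PP(\wt{\XX_q}\ge2^{j-1})^{1/2}\le C\wt x^{26}$. Multiplying by $4^{j+2}\e_j^{-\nu}$ and summing over $j$, we obtain \eqref{meas} for all $s>0$, with the constant $C\Theta^{40\theta}$.

Together with \eqref{Lambda} this shows that $\Theta\le C\Theta^{2/5}$. As $\Theta$ is finite, $\Theta\le C$.
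\end{proof}

\section{Existence of the optimal control}
From now on $V_\eta=V_\eta(0,0)$, and $Z^\eta$ denotes the solution of \eqref{bsde} for $(r,x)=(0,0)$, regarded as a functional on Wiener space. Evaluate \eqref{bsde} at $\omega^u$ and use \eqref{lift}. For every weak control $u$ and every $\eta\in[0,1]$ this gives
\begin{equation}\label{fund}
J(u)=V_\eta+\E\int_0^1\big(g(q,u_q)+Z^\eta_q(\omega^u)\cdot u_q-\psi_\eta(Z^\eta_q(\omega^u))\big)dq .
\end{equation}
In particular $J(u)\ge V_0$. Let $\hat u(t,z)$ be a Borel selection of the minimizers in the definition of $\psi(t,z)$. The \emph{closed loop equation}, written for the boundary input, is
\begin{equation}\label{closed}
\omega_t=W_t+\int_0^t\hat u(s,Z^0_s(\omega))\,ds .
\end{equation}
By Girsanov's theorem it has a weak solution. By \eqref{fund}, the drift of any solution is a weak control with cost $V_0$.

\subsection{Approximation of nearly optimal controls}
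For $\eta>0$ the equation
\[
\XX^\eta_q=\int_0^qk(s)(u^\eta_s\,ds+dW_s),\qquad u_s^\eta=\psi_\eta'(z(s,\XX^\eta_s)),
\]
has a unique strong solution, because the feedback is bounded and locally Lipschitz on $[0,1)\times\HH$. So $u^\eta$ is a nonanticipative functional of $W$, with values in the convex hull of $U$. We shall compare nearly optimal controls with $u^\eta$.

Put $L=\log(1/\eta)$. Proposition \ref{apriori} bounds the mean accumulated Lipschitz constant of the feedback by $CL$, which is too large for Gronwall's lemma. The next lemma improves this to $CL^{1/2}$. It is this step that gives the result for every initial state.

\begin{lemma}\label{sqrtlog}
Let $T'<1$, let $\mathcal B$ be a ball of $\HH$ centred at $0$, and put
\[
a(q,x)=1_{\mathcal B}(x)\sup_{s\le q}|\psi_\eta''(z(q,x))\Gamma(q,x)k(s)| .
\]
For $(r,x)=(0,0)$ and small $\eta$ we have $\E\int_0^{T'}a(q,\XX_q)dq\le CL^{1/2}$, where $C$ also depends on $T'$ and $\mathcal B$.
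\end{lemma}

\begin{proof}
We first note how to pass between $\PP$ and $\QQ$. Let $f(q,x)\ge0$ vanish for $x\notin\mathcal B$. Suppose that, under one of the two measures, $\int_r^\tau f(q,\XX_q)dq$ has mean at most $m_0$ for all $r\le\tau$ and $x\in\mathcal B$. The process $\XX$ is Markov under both measures, so the second moment of this integral is at most $2m_0^2$. By the Cauchy--Schwarz inequality, its mean under the other measure is at most $Cm_0$.

Let $\tau=L^{-1/\nu}\le\frac12$, and define
\[
f_1=1_{\mathcal B}|\psi''_\eta(z)|,\qquad f_2=1_{\mathcal B}\big|(-\psi''_\eta(z))^{1/2}\Gamma k(0)\big|^2 .
\]
Let $r\le\tau$ and $x\in\mathcal B$. By \eqref{meas}, $\E f_1(q,\XX_q)\le C\min(\eta^{-1},(q-r)^{-1})$. Hence $\int_r^\tau f_1\,dq$ has mean at most $CL$ under both measures.

Let $\tilde Z$ correspond to the starting point $(r,x+y)$, where $y=\lambda k(r)e$ and $0<\lambda\le1$. By concavity,
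\[
b_q:=\psi_\eta(Z_q)+\gamma_q\cdot(\tilde Z_q-Z_q)-\psi_\eta(\tilde Z_q)\ge0 .
\]
Subtracting the two equations \eqref{bsde} and using Lemma \ref{qual}, we find
\begin{align*}
\E^\QQ\int_r^1b_q\,dq={}&\E^\QQ\big[\Phi_0(\XX_1+y)-\Phi_0(\XX_1)-\nabla\Phi_0(\XX_1)y\big]\\
&-\big[V_\eta(r,x+y)-V_\eta(r,x)-\nabla V_\eta(r,x)y\big].
\end{align*}
The last bracket equals $\int_0^\lambda(z(r,x+sk(r)e)-z(r,x))\cdot e\,ds$. By Lemma \ref{structure}(a) and \eqref{Lip}, the right side is therefore at most $C\lambda^2$. Divide by $\lambda^2$ and let $\lambda\to0$. Fatou's lemma gives
\begin{equation}\label{evans}
\E^\QQ\int_r^1\big|(-\psi_\eta''(Z_q))^{1/2}\Gamma(q,\XX_q)k(r)e\big|^2dq\le C .
\end{equation}
Since $|k(r)-k(0)|\le C\tau^{\nu/2}$, it follows that $\E^\QQ\int_r^\tau f_2\,dq\le C+C\tau^\nu L\le C$. The same bound then holds under $\PP$.

For $q\le\tau$ we have $a\le(f_1f_2)^{1/2}+C\tau^{\nu/2}f_1$, so $\E\int_0^\tau a\,dq\le CL^{1/2}$. On $[\tau,T']$, Proposition \ref{apriori} gives $\E\int_\tau^{T'}a\,dq\le C\log(1/\tau)\le CL^{1/2}$.
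\end{proof}

\begin{proposition}\label{stab}
As $\eta\to0$,
\[
\sup\Big\{\E\int_0^1|u_q-u^\eta_q|\,dq\ :\ u\text{ is a weak control with }J(u)\le V_0+\eta^2\Big\}\longrightarrow0 .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: $u$ almost follows the regularized feedback.} Put
\[
w_\eta=\psi-\psi_{2\eta}=-\int_0^{2\eta}s\,\tr\psi_s''\,ds ,
\]
so that $0\le w_\eta\le C\eta$. By \eqref{meas}, on Wiener space,
\[
\E w_\eta(Z^\eta_q)\le C\eta\min\big(1,\eta\,q^{-1}(1-q)^{-26}\big)\le C\eta^{1+1/52}q^{-1/52}(1-q)^{-1/2}.
\]
Hence $\|\int_0^1w_\eta(Z^\eta_q)dq\|_2\le C\eta^{1+1/104}$. By \eqref{bsde-est} and by Girsanov's theorem, respectively,
\begin{equation}\label{gap}
V_0-V_\eta\le C\eta^{1+1/104},\qquad\E\int_0^1w_\eta(Z^\eta_q(\omega^u))\,dq\le C\eta^{1+1/104}.
\end{equation}

For $v\in U$ the function $f(z)=g(q,v)+z\cdot v-\psi(z)$ is nonnegative. Comparing Gaussian densities, we get
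\[
|v-\psi'_\eta(z)|=\eta^{-1}\big|\E[f(z+\eta\mathcal N)\mathcal N]\big|\le\frac C\eta\E f(z+2\eta\mathcal N)=\frac C\eta\big(g(q,v)+z\cdot v-\psi_{2\eta}(z)\big).
\]
Put $\mathcal R=\int_0^1|u_q-\psi_\eta'(z(q,\XX_q^u))|dq$. Since $\psi_\eta-\psi_{2\eta}\le w_\eta$, relations \eqref{fund} and \eqref{gap} give
\begin{equation}\label{resid}
\E\mathcal R\le C\eta^{1/104}.
\end{equation}

\emph{Step 2: comparison.} Fix $T'$ and $\mathcal B$ as in Lemma \ref{sqrtlog}. For $\lambda\in[0,1]$ put $v^\lambda=\lambda u+(1-\lambda)u^\eta$. Let $\Omega_{\mathcal B}$ be the event that $\XX^u$ and $\XX^\eta$ stay in $\mathcal B$. Let $\mathcal D_q=\int_0^q|u_s-u_s^\eta|ds$. Since $\XX^u_q-\XX^\eta_q=\int_0^qk(s)(u_s-u^\eta_s)ds$, on $\Omega_{\mathcal B}$ we have
\[
\mathcal D_t\le\mathcal R+\int_0^t\Big(\int_0^1a(q,\XX_q^{v^\lambda})\,d\lambda\Big)\mathcal D_q\,dq .
\]
By Gronwall's lemma, $\mathcal D_{T'}\le\mathcal R\exp\mathcal A$ on $\Omega_{\mathcal B}$, where $\mathcal A=\int_0^1\int_0^{T'}a(q,\XX^{v^\lambda}_q)\,dq\,d\lambda$.

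The Girsanov density that makes $\omega^{v^\lambda}$ a Wiener process is bounded below, for all $\lambda$, by
\[
\rho_*=c\exp\Big(-\Big|\int_0^1u\cdot dW\Big|-\Big|\int_0^1u^\eta\cdot dW\Big|\Big).
\]
So Lemma \ref{sqrtlog} gives $\E[\rho_*\mathcal A]\le CL^{1/2}$. Also $\E\rho_*^{-1}\le C$. It follows that $\E\mathcal A^{1/2}\le CL^{1/4}$, and hence $\PP(\mathcal A>L/208)\le CL^{-1/4}$. The controls are bounded, so by \eqref{resid}
\[
\E\mathcal D_1\le C(1-T')+C\,\PP(\Omega_{\mathcal B}^c)+C_{T',\mathcal B}\big(L^{-1/4}+\eta^{1/208}\big).
\]
By Doob's inequality, $\PP(\Omega^c_{\mathcal B})\to0$ as the radius of $\mathcal B$ grows, uniformly in $u$ and $\eta$. We conclude by letting first $\eta\to0$, and then $T'\uparrow1$ and $\mathcal B\uparrow\HH$.
\end{proof}

\subsection{Main result}
\begin{theorem}\label{main}
Assume {\bf(A)} and {\bf(B)}. For every $x_0\in H$ the following hold.
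\begin{enumerate}
\item[(i)] There is an optimal control $\bar u\in\mathcal U$, unique up to $dt\otimes\PP$-null sets. It is also optimal among weak controls, and every optimal weak control equals $\bar u(W)$.
\item[(ii)] If $u_n\in\mathcal U$ and $J(u_n)\to J(\bar u)$, then $\E\int_0^1|u_n-\bar u|\,dt\to0$.
\item[(iii)] The closed loop equation \eqref{closed} has the strong solution $\omega^{\bar u}$, and pathwise uniqueness holds.
\item[(iv)] For almost every $t$, almost surely, $\bar u_t$ is the only minimizer of $v\mapsto g(t,v)+Z^0_t(\omega^{\bar u})\cdot v$ on $U$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a weak solution of \eqref{closed}, with drift $u^*$ and noise $W^*$. Since $J(u^*)=V_0$, Proposition \ref{stab} shows that $u^\eta(W^*)\to u^*$ in $L^1$. So the functionals $u^\eta$ are Cauchy in $L^1$ on Wiener space. Their limit $\bar u$ is predictable and satisfies $\bar u(W^*)=u^*$. Hence $\bar u\in\mathcal U$ and $J(\bar u)=V_0$, and $\bar u$ is optimal.

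For any weak control $u$ with $J(u)\le V_0+\eta^2$ we have
\[
\E\int_0^1|u-\bar u(W)|\,dt\le\E\int_0^1|u-u^\eta|\,dt+\E\int_0^1|u^\eta-\bar u|\,dt .
\]
By Proposition \ref{stab} the right side tends to $0$ with $\eta$, uniformly in $u$. This proves (i) and (ii). The drift of any solution of \eqref{closed} is an optimal weak control, so it equals $\bar u(W)$. This proves (iii).

By \eqref{resid} applied to $u^*$, we have $\psi_\eta'(Z^\eta)\to\hat u(\cdot,Z^0)$ in measure on Wiener space. This holds for every Borel selection $\hat u$, so all selections agree almost everywhere along $Z^0$. Taking the lexicographically smallest and largest minimizers gives (iv).
\end{proof}

\section{Applications}
\subsection{Example 1: Neumann conditions}
Let $\mathcal O\subset\R^n$, $n\le3$, be a smooth bounded domain. Let $b_1,\dots,b_m\in C^\infty(\partial\mathcal O)$ be linearly independent, and let $\Sigma$ be the union of their supports. Consider
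\[
\partial_ty=\Delta y+f(t,\xi,y)\ \text{ in }\mathcal O,\qquad\partial_{\bf n}y=\sum_{i=1}^mb_i\,(u^i_t+\dot W^i_t)\ \text{ on }\partial\mathcal O .
\]
This includes \eqref{model}. Take $H=L^2(\mathcal O)$, $U$ and $g$ as in (B.1), and
\[
l(t,x)=\int_{\mathcal O}\ell(t,\xi,x(\xi))\,d\xi,\qquad h(x)=\int_{\mathcal O}\phi(\xi,x(\xi))\,d\xi .
\]
We assume the following.
\begin{itemize}
\item The functions $f,\ell,\phi$ are measurable and $C^2$ in $y$. The derivatives $f_y,f_{yy},\ell_{yy},\phi_{yy}$ are bounded, and so are the values of $f,\ell,\ell_y,\phi,\phi_y$ at $y=0$.
\item For some $\delta>0$, $f=0$ where ${\rm dist}(\xi,\Sigma)<\delta$.
\item $\ell_{yy}(t,\xi,y)\to\kappa\ne0$ as ${\rm dist}(\xi,\Sigma)\to0$, uniformly in $(t,y)$.
\end{itemize}
Let $A$ be the Neumann Laplacian and $D$ the Neumann map. With $b^e=\sum_ie^ib_i$, we have $\langle K(t)e,v\rangle=\int_{\partial\mathcal O}b^e\,e^{tA}v$. The trace inequality $\|v\|^2_{L^2(\partial\mathcal O)}\le C\|v\|_{L^2}\|v\|_{H^1}$ gives $|K(t)|\le Ct^{-1/4}$.

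For the lower bound, extend $b^e$ to be constant along the normals. For small $t$ put $v=b^e\chi({\rm dist}(\cdot,\partial\mathcal O)/\sqrt t)$, where $\chi$ is a smooth cutoff equal to $1$ near $0$. Then $v\in D(A)$, $|v|\le Ct^{1/4}$ and $|Av|\le Ct^{-3/4}$. Hence
\[
c\le\|b^e\|^2_{L^2(\partial\mathcal O)}=\langle K(\lambda t)e,v\rangle-\int_0^{\lambda t}\langle K(s)e,Av\rangle ds\le Ct^{1/4}|K(\lambda t)e|+C\lambda^{3/4}.
\]
Fixing $\lambda$ small gives (A.1) with $\alpha=3/4$.

The map $x\mapsto f(t,\cdot,x(\cdot))$ is of class $\GG^1$ on $L^2$ and of class $\GG^2$ from $L^2$ to $L^1$. As $|e^{sA}|_{L(L^1,L^2)}\le Cs^{-n/4}$, (A.2) holds.

Let $P_\delta$ be multiplication by the indicator of $\{{\rm dist}(\cdot,\Sigma)\ge\delta\}$. The Gaussian upper bound for the Neumann heat kernel \cite{Da} gives $|P_\delta K(t)|\le C_\delta\exp(-c_\delta/t)$ for $t\le1$. Interpolating with \eqref{Kj} on $[t/2,t]$, we see that all derivatives of $P_\delta K$ tend to $0$ at $t=0$. This is (A.3). Finally, for every $\delta'>0$,
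\[
|(l_{xx}-\kappa I)K(s)|\le\sup_{{\rm dist}(\xi,\Sigma)<\delta'}|\ell_{yy}-\kappa|\,|K(s)|+C|P_{\delta'}K(s)| ,
\]
which gives (B.3). So Theorem \ref{main} applies.

\subsection{Example 2: Dirichlet conditions}
Consider
\[
\partial_ty=\partial_\xi^2y+f(t,\xi,y)\quad(\xi>0),\qquad y(t,0)=u_t+\dot W_t ,
\]
in $H=L^2((0,\infty);\mathfrak m)$, where $d\mathfrak m=(\xi^{1+\vartheta}\wedge1)d\xi$ and $0<\vartheta<1$. The Dirichlet heat semigroup is analytic on $H$; see \cite{FG,Ma}. With $D$ the Dirichlet map,
\[
K(t)(\xi)=\frac{\xi}{\sqrt{4\pi t^3}}\exp\Big(-\frac{\xi^2}{4t}\Big).
\]
By scaling, (A.1) holds with $\alpha=\frac12+\frac\vartheta4$.

Define $l$ and $h$ by integrating $\ell$ and $\phi$ against $\mathfrak m$. Make the assumptions of Example 1 with $\Sigma=\{0\}$. Assume also that, at $y=0$, the functions $f,\ell_y,\phi_y$ are bounded in $H$ and $\ell,\phi$ are bounded in $L^1(\mathfrak m)$, uniformly in $t$. The semigroup maps $L^1(\delta,\infty)$ into $H$ with norm at most $Cs^{-1/4}$, which gives (A.2). Conditions (A.3) and (B.3) follow from the formula for $K$, as before. So Theorem \ref{main} applies.

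\subsection{Example 3: non-existence when $\kappa=0$}
Take Example 1 with $\mathcal O=(0,1)$, one control acting at $\xi=0$, $x_0=0$ and $f=g=h=0$. Let $U$ be a compact set with $\{-1,1\}\subset U\subset[-1,1]$. In particular $U$ may be convex. Put $\mathsf e_0=1$ and $\mathsf e_1=\cos\pi\xi$.

\begin{proposition}
There is a running cost $l$ for which $J$ has no minimizer in $\mathcal U$. It is a $C^\infty$ function of $(t,\langle x,\mathsf e_0\rangle,\langle x,\mathsf e_1\rangle)$ with bounded $x$-derivatives of every positive order. It satisfies {\rm(B.2)}, and the limit in {\rm(B.3)} holds with $\kappa=0$.
\end{proposition}

\begin{proof}
\emph{Step 1: the cost.} For $n\ge1$ put $t_n=2^{-n^2}$, $\Delta_n=t_n^4$ and $I_n=(t_n,t_n+\Delta_n)$. Let $k_n(s)=\lambda_n(1-\exp(\pi^2(s-t_n)))$, with $\lambda_n>0$ chosen so that $\int_{I_{n+1}}k_n=\pi/2$. Then $\lambda_n$ is comparable to $1/(t_n\Delta_{n+1})$, and $k_n$ is comparable to $1/\Delta_{n+1}$ on $[0,t_n/2]$. On $I_n$ we have $-C\lambda_n\Delta_n\le k_n<0$. Define
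\[
\theta_n(t,x)=\lambda_n\big(\langle x,\mathsf e_0\rangle-\exp(\pi^2(t-t_n))\langle x,\mathsf e_1\rangle\big),\qquad\text{so that}\quad\theta_n(t,X_t)=\int_0^tk_n\,d\omega^u .
\]

Let $S(\theta)=\sgn(\sin\theta)\exp(-1/\sin^2\theta)$, and let $S_1$ be a periodic primitive of $S$. Both $S$ and $|S|$ are smooth. Take smooth functions $a_n,b\ge0$ on $[0,1]$. We require $a_n$ to be positive exactly on $I_n$, and $b$ to be positive exactly on $(0,1)\setminus\bigcup_n\bar I_n$. Set
\begin{align*}
\mathcal Z(t,x)&=b+\sum_na_nk_nS(\theta_n),\\
l(t,x)&=|\mathcal Z(t,x)|-b'\langle x,\mathsf e_0\rangle-\sum_n\Big(a_n'S_1(\theta_n)+\tfrac12a_nk_n^2S'(\theta_n)\Big).
\end{align*}
Note that $|\mathcal Z|=b-\sum_na_nk_n|S(\theta_n)|$. After multiplying the $a_n$ by sufficiently small constants, $l$ has the stated regularity. Since the numbers $\langle K(s),\mathsf e_i\rangle$ are bounded, the limit in (B.3) holds with $\kappa=0$.

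Apply It\^o's formula to $b(t)\langle X_t,\mathsf e_0\rangle+\sum_na_n(t)S_1(\theta_n(t,X_t))$, which vanishes at $t=0$ and $t=1$. This gives
\[
J(u)=\E\int_0^1\big(|\mathcal Z(t,X_t)|+\mathcal Z(t,X_t)u_t\big)dt\ge0 .
\]
Equality holds if and only if, almost everywhere,
\begin{equation}\label{tsi}
u_t=\sgn\sin\theta_n(t,X_t)\ \text{ on }I_n,\qquad u_t=-1\ \text{ outside }\textstyle\bigcup_nI_n .
\end{equation}
On a compact subinterval of $I_n$ this feedback leads to a scalar equation for $\theta_n$, with bounded drift and nondegenerate additive noise. Such an equation has a strong solution \cite{Zv}. Use the feedback on finitely many such subintervals, and $u=-1$ elsewhere. As $\mathcal Z$ is bounded, this shows that $\inf_{\mathcal U}J=0$.

\emph{Step 2: no control in $\mathcal U$ satisfies \eqref{tsi}.} Suppose that $u=u(W)$ does. Let $E_n$ be the event that $|\sin\theta_n(t,X_t)|>2^{-n}$ for all $t\in I_n$. When the input is a Wiener process, $\theta_n(t_n,X_{t_n})$ is Gaussian with variance bounded below. The oscillation of $\theta_n$ on $I_n$ then has $L^2$ norm at most $C\lambda_n\Delta_n^{3/2}\le C2^{-n^2+8n}$. So $E_n^c$ has Wiener measure at most $C2^{-n}$, and Girsanov's theorem gives $\PP(E_n^c)\le C2^{-n/2}$. For large $n_0$ the event $E=\bigcap_{n\ge n_0}E_n$ has probability at least $\frac12$. On $E$ the control is constant, equal to $1$ or $-1$, on each $I_n$ with $n\ge n_0$.

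For $N>n_0$ let $\chi_N$ be the multiple of the indicator of $(t_N/4,\,t_N/4+\Delta_{N+1})$ with $\int k_N\chi_N=\pi$. This interval lies between $I_{N+1}$ and $t_N/2$. The functions $\chi_N$ are uniformly bounded and tend to $0$ in $L^2$. Put $\tilde W=W+\int_0^\cdot\chi_N$ and $\tilde u=u(\tilde W)$. By the Cameron--Martin theorem, $\tilde u$ also satisfies \eqref{tsi}, with the phases
\[
\tilde\theta_n(t)=\theta_n(t,X_t)+\int_0^tk_n(\chi_N+\tilde u-u)\,ds .
\]
Since $u$ is adapted, $\tilde u=u$ before time $t_N/4$. By \eqref{tsi}, $\tilde u=u$ also outside $\bigcup_nI_n$.

We claim that, on $E$, $\tilde u=-u$ on $I_n$ for $n_0\le n\le N$. We argue by downward induction on $n$. Consider $\tilde\theta_n-\theta_n$ on $I_n$. If $n=N$, the function $\chi_N$ contributes $\pi$. If $n<N$, the interval $I_{n+1}$ contributes $\pm\pi$. All other contributions add up to at most
\[
C\Delta_{n+2}/\Delta_{n+1}+C\lambda_n\Delta_n^2 ,
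\]
which is less than $2^{-n}$ if $n_0$ is large. So $\sin\tilde\theta_n$ and $\sin\theta_n$ have opposite signs on $I_n$, and the claim follows.

Consequently $\E\int_0^1|u(\tilde W)-u(W)|dt\ge\Delta_{n_0}$ for every $N>n_0$. But this expectation tends to $0$ as $N\to\infty$. Indeed, this is clear for bounded functionals that are continuous in the path. It extends to $u$ by approximation in $L^2$, because the Cameron--Martin densities are bounded in $L^2$. This contradiction ends the proof.
\end{proof}

\end{document}
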